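\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}
\def\sem#1{[\![ #1 ]\!]}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\Lra}{\Leftrightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\ov}{\overline}

\title{Completeness for Dual Morphological Operators in Fuzzy Stratified Institutions with Truth Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifiers and modalities can be seen as morphological erosions and dilations in stratified institutions. Aiguier and Bloch stated an abstract completeness theorem for two-valued logics with extensive dilations. They asked whether Henkin's method can do without extensivity, and whether it extends to the fuzzy case. This paper answers both questions for countable languages with truth constants. We give a Hilbert system, with infinitary rules, for operators based on fuzzy structuring elements, topological operators and quantifiers. In institutions which contain their term models, it is sound and complete for arbitrary assumptions and conclusions, provided that the conjunction satisfies $x\otimes c<x$ whenever $x>0$ and $c<1$. The Boolean, \L ukasiewicz and Goguen algebras satisfy this condition, as do some discontinuous t-norms. For the language of residuated lattices with truth constants, the condition is also necessary. If a left-continuous t-norm violates it, the modal logic of one fuzzy structuring element has no sound and complete calculus in which each inference involves finitely many propositional variables, even if infinitely many premises are allowed.
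\end{abstract}

\noindent
{\small {\bf Keywords:} Stratified institutions, mathematical morphology, dilation, erosion, fuzzy modal logic, left-continuous t-norms, completeness.}

\section{Introduction}

The theory of institutions~\cite{GB92} makes it possible to prove a result of model theory once for many logics. Stratified institutions~\cite{AD07} add states to the models, such as possible worlds or assignments of variables. A formula then denotes a set of states, to which the operators of mathematical morphology apply. In~\cite{AB17}, Aiguier and Bloch used this to present quantifiers, Kripke modalities and topological modalities as erosions and dilations. Their main result is an abstract completeness theorem. It concerns two-valued logics, extensive dilations, and conclusions the negation of which is invariant. Two problems are left open there. The first one is to find a single Henkin proof which covers both first-order logic and logics such as $K$ and $D$, where dilation is not extensive. The second one is to obtain completeness when formulas and structuring elements are fuzzy, the examples of truth values given in~\cite{AB17} being the \L ukasiewicz and Goguen algebras on $[0,1]$.

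The second problem is already difficult for propositional modal logic. Complete systems for fuzzy accessibility relations are known for finite algebras with truth constants~\cite{Fit92,BEGR11} and for the G\"odel t-norm~\cite{CR15}. For the \L ukasiewicz and Goguen algebras, the strongly complete infinitary systems of~\cite{HT13,VEG17} require a crisp relation. With a fuzzy relation the Kripke schema fails, so that the usual construction of a successor is not available. Moreover, the consequence relation is not finitary, and the connectives need not be continuous.

In this paper, we propose a solution to both problems for countable languages with truth constants. The truth values form either a finite residuated chain, or the interval $[0,1]$ with a left-continuous t-norm $\otimes$. We call them {\em attenuating} when
$$x\otimes c<x\qquad\mbox{for all } x>0 \mbox{ and } c<1 .$$
Under this condition, one infinitary Hilbert system is complete in every stratified institution which is built from the three kinds of operators above and contains its term models (Theorem~\ref{completeness}). Neither extensivity nor invariance is required. The proof rests on a representation theorem for functionals on formulas, which replaces both Lindenbaum's lemma and the existence lemma of modal logic.

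We then show that attenuation is the exact condition. For any other left-continuous t-norm, in the language with truth constants and no additional connective, completeness for a single fuzzy structuring element cannot be obtained by sound rules with finitely many schematic letters each, whatever the number of rules and of their premises (Theorem~\ref{characterization}). Among continuous t-norms, the two examples of~\cite{AB17} are thus, up to isomorphism, the only ones for which such a completeness theorem exists.

Section~\ref{sec:inst} presents the truth values and fuzzy stratified institutions. Section~\ref{sec:dual} introduces the dual operators, our hypotheses, and the logics which satisfy them. The entailment system and its completeness are the subject of Section~\ref{sec:system}, which ends with a comparison with earlier results. Section~\ref{sec:nec} establishes the converse.

\section{Fuzzy stratified institutions}
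\label{sec:inst}

\subsection{Truth values}

We refer to~\cite{Haj98,KMP00} for t-norms and residuated lattices.

\begin{definition}[Scale]
A {\bf scale} is a set $L$, equal to $[0,1]$ or to a finite subset of $[0,1]$ containing $0$ and $1$, with a commutative and associative operation $\otimes$ which has unit $1$ and distributes over all suprema. It is {\bf attenuating} if $x\otimes c<x$ for all $x,c\in L$ such that $x>0$ and $c<1$.
\end{definition}

The scales on $[0,1]$ are the left-continuous t-norms. The residuum is defined by $x\otimes y\le z\iff y\le x\to z$, and we set $x\lra y=(x\to y)\wedge(y\to x)$. For $*\in\{\wedge,\vee,\otimes,\to\}$, we have the standard inequalities
\begin{equation}\label{eq:sim}
\begin{split}
(x\lra y)\otimes(y\lra z)&\le x\lra z,\\
(x\lra x')\otimes(y\lra y')&\le (x*y)\lra(x'*y').
\end{split}
\end{equation}

\begin{example}\label{ex:scales}\rm
The Boolean algebra $\{0,1\}$, the \L ukasiewicz algebra ($x\otimes y=\max(0,x+y-1)$) and the Goguen algebra ($x\otimes y=xy$) are attenuating. An attenuating scale has no idempotent except $0$ and $1$. Since a continuous t-norm with this last property is isomorphic to the \L ukasiewicz or to the Goguen t-norm~\cite{KMP00}, there is no other continuous example. On the other hand, every cancellative left-continuous t-norm is attenuating. A discontinuous one is obtained by ordering the product of the monoids $(\mathbb Z_{\le0},+)$ and $((0,1],\cdot)$ lexicographically, identifying $(-n,x)$ with $2^{-n-1}(1+x)$, and adding $0$.
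\end{example}

We fix a countable set $Q\subseteq L$ of values which will be named in the syntax. If $L$ is finite, then $Q=L$. Otherwise, $Q$ is dense, contains $0$ and $1$, and is closed under $\otimes$ and $\to$. Each element of $L$ is both a supremum and an infimum of elements of $Q$. For $a\in Q\setminus\{0\}$, let $a^-=\sup\{x\in L\mid x<a\}$. This is $a$ itself if $L=[0,1]$, and the predecessor of $a$ otherwise. In both cases:
\begin{equation}\label{eq:sep}
\mbox{if $x<y$ in $L$, then there is $a\in Q$ such that $x<a$ and $a^-<y$.}
\end{equation}
We write $x_n\cv x$ when the real numbers $x_n\lra x$ tend to $1$.

\begin{lemma}\label{lem:scale}
\mbox{}
\begin{enumerate}
\item Limits for $\cv$ are unique, commute with $\wedge,\vee,\otimes,\to$, and preserve $\le$.
\item If $L$ is attenuating and $y$ is the supremum of a non-empty set $Y\subseteq L$, then $\sup_{z\in Y}(y\to z)=1$.
\end{enumerate}
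\end{lemma}

\begin{proof}
As $\otimes$ distributes over suprema, the product by $\otimes$ of two sequences which tend to $1$ tends to $1$. Uniqueness and commutation then follow from~(\ref{eq:sim}). The order is preserved because $x\le y$ means $x\to y=1$.

The second point is clear if $y\in Y$. Otherwise $L=[0,1]$ and $y>0$. For every $c<1$ we have $y\otimes c<y$, so some $z\in Y$ satisfies $y\otimes c\le z$, i.e. $c\le y\to z$.
\end{proof}

\subsection{Institutional semantics}

\begin{definition}[Fuzzy stratified institution~\cite{AD07,AB17}]
A {\bf stratified institution over $L$} is given by a category $Sig$, functors $Sen:Sig\to Set$ and $Mod:Sig^{op}\to Cat$, a set of states $\sem M_\Sigma$ depending functorially on $M\in Mod(\Sigma)$, and a value $(M\models^\eta_\Sigma\varphi)\in L$ for all $\eta\in\sem M_\Sigma$ and $\varphi\in Sen(\Sigma)$. Each morphism $\rho:\Sigma\to\Sigma'$ comes with natural surjections $\sem{M'}_\rho:\sem{M'}_{\Sigma'}\to\sem{Mod(\rho)(M')}_\Sigma$ such that
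$$(M'\models^{\eta}_{\Sigma'}Sen(\rho)(\varphi))=(Mod(\rho)(M')\models_\Sigma^{\sem{M'}_\rho(\eta)}\varphi).$$
\end{definition}

From now on a signature $\Sigma$ is fixed. We write $\sem M$ for $\sem M_\Sigma$, and $\varphi^M(\eta)$ for $(M\models^\eta_\Sigma\varphi)$. Thus $\varphi^M$ is a fuzzy set of states. We write $M\models\varphi$ if $\varphi^M$ is constantly $1$, and $\Gamma\models\varphi$ if every model of all the formulas of $\Gamma$ is a model of $\varphi$.

\section{Dual operators from dilations and erosions}
\label{sec:dual}

\subsection{Definitions}

A {\bf structuring element} on a set $S$ is a mapping $B:S\times S\to L$. It defines the dilation and the erosion of a fuzzy set $f:S\to L$:\footnote{Our $D$ is the operator denoted $D_{\check B}$ in~\cite{AB17}.}
\begin{equation}\label{eq:B}
D(f)(s)=\sup_{t\in S}\big(B(s,t)\otimes f(t)\big),\qquad E(f)(s)=\inf_{t\in S}\big(B(s,t)\to f(t)\big).
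\end{equation}
We consider five properties of $B$, each with an axiom to be used in Section~\ref{sec:system}. A {\bf type} is any set of these properties, possibly empty.
\begin{center}
\begin{tabular}{lll}
serial & $\sup_tB(s,t)=1$ & $D\bar 1$\\
reflexive & $B(s,s)=1$ & $\varphi\Ra D\varphi$\\
transitive & $B(s,t)\otimes B(t,u)\le B(s,u)$ & $DD\varphi\Ra D\varphi$\\
symmetrical & $B(s,t)=B(t,s)$ & $\varphi\Ra ED\varphi$\\
crisp & $B(s,t)\in\{0,1\}$ & $D\varphi\otimes E\psi\Ra D(\varphi\otimes\psi)$
\end{tabular}
\end{center}
A topology on $S$ also defines a dilation and an erosion, which extend closure and interior. With $O$ ranging over the open neighborhoods of $s$, they are
\begin{equation}\label{eq:top}
D(f)(s)=\inf_{O}\ \sup_{t\in O}f(t),\qquad E(f)(s)=\sup_O\ \inf_{t\in O}f(t).
\end{equation}
Negation need not be involutive, and duality takes the following form (compare~\cite{VEG20} for finite chains). For $L=\{0,1\}$ it reads $E=\neg D\neg$.

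\begin{lemma}[Duality]\label{lem:dual}
The operators~(\ref{eq:B}) and the operators~(\ref{eq:top}) satisfy
\begin{equation}\label{eq:dual}
E(f)(s)=\inf_{b\in Q}\big(D(f\to b)(s)\to b\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\inf_{b\in Q}((x\to b)\to b)=x$, since every term is at least $x$, and is equal to $b$ when $b\ge x$. For~(\ref{eq:B}), the right-hand side of~(\ref{eq:dual}) is
$\inf_t\big(B(s,t)\to\inf_b((f(t)\to b)\to b)\big)$, whence the result.

For~(\ref{eq:top}), we have $(\inf_Of)\otimes\sup_O(f\to b)\le b$ for every $O$, which gives the inequality $\le$. If $E(f)(s)<a$ with $a\in Q$, then every $O$ contains a point where $f\le a^-$. Hence $D(f\to a^-)(s)=1$, and the right-hand side is at most $a^-$. We conclude by~(\ref{eq:sep}).
\end{proof}

\noindent{\bf Framework.} The set $Sen(\Sigma)$ is countable. It is freely generated from a set $Sen^{base}(\Sigma)$ of basic formulas by:
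\begin{itemize}
\item constants $\bar a$ for $a\in Q$ and connectives $\wedge,\vee,\otimes,\Ra$, interpreted at each state by $a$ and by $\wedge,\vee,\otimes,\to$;
\item possibly some additional connectives, interpreted at each state by continuous functions $L^k\to L$, such as the complement $1-x$ on $[0,1]$;
\item dual operators $E^i$ and $D^i$, where $i$ ranges over a disjoint union $I=I_s\cup I_t\cup I_q$.
\end{itemize}
We abbreviate $\varphi\Ra\bar0$ by $\neg\varphi$, and $(\varphi\Ra\psi)\wedge(\psi\Ra\varphi)$ by $\varphi\Lra\psi$. The {\em depth} of a formula is its maximal number of nested dual operators. These operators are of three kinds.
\begin{itemize}
\item {\em Modalities} ($i\in I_s$). A type is attached to $i$. In each model $M$, $E^i$ and $D^i$ are given by~(\ref{eq:B}) for a structuring element $B^i$ of this type on $\sem M$.
\item {\em Topological operators} ($i\in I_t$). In each model $M$, they are given by~(\ref{eq:top}) for a topology on $\sem M$.
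\item {\em Quantifiers} ($i\in I_q$). In each model, they are given by~(\ref{eq:B}) for some structuring element. Moreover, each formula $\varphi$ has a non-empty set $Inst_i(\varphi)$ of instances, of depth at most that of $\varphi$. For all $M$, $\eta$ and every finite set of formulas $\Phi$ containing $D^i\varphi$, we require
\begin{equation}\label{eq:inst}
(D^i\varphi)^M(\eta)=\sup\{\varphi'^M(\sigma\eta)\mid\varphi'\in Inst_i(\varphi),\ \sigma\mbox{ is a $\Phi$-shift}\}.
\end{equation}
\end{itemize}
Here a {\bf $\Phi$-shift} is a mapping $\sigma:\sem M\to\sem M$ such that $\chi^M\circ\sigma=\chi^M$ for $\chi\in\Phi$, and $B^j(\sigma\eta,\sigma\eta')\ge B^j(\eta,\eta')$ for $j\in I_s$ and all $\eta,\eta'$. It is the abstract counterpart of giving a value to a fresh variable. The identity is always a $\Phi$-shift.

\subsection{Examples}
\label{sec:ex}

All signatures below are countable.
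\begin{description}
\item[Propositional logic (PL).] Here $I=\emptyset$. A model has one state, and maps the propositional variables to $L$.
\item[Modal logics (MPL).] Here $I=I_s$. A model is a set of worlds with structuring elements of the prescribed types, and a fuzzy set for each propositional variable. Suitable types give the fuzzy versions of $K$, $D$, $T$, $B$, $S4$ and $S5$, with either fuzzy or crisp accessibility.
\item[Topological and metric logics (TMPL, MMPL).] Here $I=I_t$ is a singleton. A model is a topological (respectively metric) space with a fuzzy set for each propositional variable.
\item[First-order logics (FOL, FOML).] Let $X$ contain a countably infinite set of variables of each sort, and let $I_q=X$ and $I_t=\emptyset$. Basic formulas are the atoms $p(t_1,\ldots,t_n)$; as in~\cite{AB17}, there is no equality. A model of first-order modal logic {\bf FOML} consists of a set of worlds with structuring elements as in {\bf MPL}, an algebra with non-empty carriers for the function symbols, and an $L$-valued interpretation of the predicates at each world. States are pairs $(w,\alpha)$ of a world and an assignment. Modalities change $w$ only, while $E^x=\forall x$ and $D^x=\exists x$ change $\alpha(x)$ only. {\bf FOL} is the case of one world and no modality.

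The set $Inst_x(\varphi)$ consists of the capture-avoiding substitution instances $\varphi(x/t)$. The inequality $\ge$ in~(\ref{eq:inst}) holds because $\varphi(x/t)$ is below $\exists x\,\varphi$ at each state. For the other one, take $y$ of the sort of $x$ and not occurring in $\Phi$, the instance $\varphi(x/y)$, and the shifts $(w,\alpha)\mapsto(w,\alpha[y\mapsto d])$.
\end{description}

In the fuzzy case, topological operators do not reduce to $S4$ modalities. Over the Goguen algebra, $D\neg\neg p\Ra\neg\neg Dp$ is valid for every structuring element. It has value $0$ at the origin of $\mathbb R$ when $p$ denotes $x\mapsto\min(1,|x|)$.

\subsection{Term models}

Completeness requires that the institution has enough models. In~\cite{AB17}, a model is associated with each set of basic formulas. We need models for whole families of fuzzy sets of basic formulas.

\begin{definition}[Diagram]
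A {\bf diagram} is a set $W$ equipped with a mapping $\beta_w:Sen^{base}(\Sigma)\to L$ for each $w\in W$, a structuring element of the type of $i$ for each $i\in I_s$, and a second-countable topology for each $i\in I_t$.

The fuzzy sets $\varphi^W:W\to L$ are defined by induction on depth. Basic formulas are evaluated by the $\beta_w$, and connectives pointwise. The formula $D^i\varphi$ is evaluated by~(\ref{eq:B}) if $i\in I_s$, by~(\ref{eq:top}) if $i\in I_t$, and as the pointwise supremum of the instances of $\varphi$ if $i\in I_q$. The formula $E^i\varphi$ is then evaluated by~(\ref{eq:dual}).
\end{definition}

\noindent{\bf Assumption (term models).} For every diagram $W$ and every $w\in W$, there are a model $M$ and a state $\eta\in\sem M$ such that:
\begin{enumerate}
\item $\varphi^M(\eta)=\varphi^W(w)$ for every formula $\varphi$;
\item $M\models\gamma$ whenever all the formulas $E^{i_1}\cdots E^{i_k}\gamma$, with $k\ge0$ and $i_1,\ldots,i_k\in I_q$, have value $1$ everywhere in $W$.
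\end{enumerate}

\begin{proposition}\label{prop:ex}
All the logics of Section~\ref{sec:ex} satisfy the assumption.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dual}, erosions need not be considered in the inductions below. For {\bf PL}, take the model $\beta_w$. For {\bf MPL} and {\bf TMPL}, the diagram is itself a model.

For {\bf FOML}, take $W$ as set of worlds and the algebra of terms over $X$. At the world $v$, give the predicate $p$ the value $\beta_v(p(t_1,\ldots,t_n))$ on $(t_1,\ldots,t_n)$. The value of $\varphi$ at $(v,id[x\mapsto t])$ is that of $\varphi(x/t)$ at $(v,id)$. Hence $\varphi^M(v,id)=\varphi^W(v)$ by induction on depth. This gives the first condition, and the second one follows by considering the universal closure of $\gamma$. For {\bf FOL}, keep only the world $w$.

For {\bf MMPL}, choose for each $v\in W$ a decreasing base $(N_n(v))_{n\ge1}$ of open neighborhoods. Let $S$ be the set of sequences $s=(w_0,n_1,w_1,\ldots,n_k,w_k)$, $k\ge0$, such that $w_l\in N_{n_j}(w_{j-1})$ for $1\le j\le l\le k$. Put $\pi(s)=w_k$. The set $S$ is a forest, in which we give length $1/n_k$ to the edge from $s$ to its parent. We equip $S$ with the path distance truncated at $1$, different trees being at distance $1$. Let $0<\varepsilon<1$ be smaller than the length of the edge from $s$ to its parent, if there is one, and let $n$ be the least integer greater than $1/\varepsilon$. The open ball $U$ of center $s$ and radius $\varepsilon$ satisfies
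$$N_n(w_k)\cap\bigcap_{1\le j\le k}N_{n_j}(w_{j-1})\ \subseteq\ \pi(U)\ \subseteq\ N_n(w_k).$$
So the images of these balls form a base of neighborhoods of $\pi(s)$, and $D(f\circ\pi)=D(f)\circ\pi$ for every $f:W\to L$. Interpreting $p$ by $p^W\circ\pi$, we get $\varphi^M=\varphi^W\circ\pi$ for all $\varphi$. As $\pi$ is onto, both conditions hold.
\end{proof}

\begin{remark}\rm
The hypothesis on basic models in the arXiv version of~\cite{AB17} has to be strengthened, even in the setting considered there. Restrict two-valued {\bf MPL} to finite reflexive models. That hypothesis still holds, since it only involves one-point models. The set $\Gamma=\{\Diamond(p_n\wedge\neg p_0\wedge\cdots\wedge\neg p_{n-1})\mid n\in\mathbb N\}$ has no non-empty finite model. So $\Gamma\models\bot$, and $\neg\bot$ is invariant. But every finite subset of $\Gamma$ has such a model, so that no sound finitary system derives $\bot$ from $\Gamma$. The completeness theorem of~\cite{AB17} is not used in this paper.
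\end{remark}

\section{A sound and complete entailment system}
\label{sec:system}

Throughout this section, $L$ is attenuating and the institution is as in the framework.

\subsection{Covers and inference rules}

The main rule is a proof by cases. The families of cases which it may use are defined syntactically.

\begin{definition}[Cover]
The {\bf covers} are the sets of formulas generated by the following clauses, where $\varphi$ is any formula:
\begin{enumerate}
\item[(C1)] $\{\varphi\Lra\bar a\mid a\in Q\}$ is a cover;
\item[(C2)] $\{\bar a\Ra E^i\varphi\}\cup\{(D^i(\varphi\Ra\bar b)\Ra\bar b)\Ra\ov{a^-}\mid b\in Q\}$ is a cover, for $i\in I$ and $a\in Q\setminus\{0\}$;
\item[(C3)] $\{D^i\varphi\Ra\varphi'\mid\varphi'\in Inst_i(\varphi)\}$ is a cover, for $i\in I_q$;
\item[(C4)] if $\Theta$ is a cover and $i\in I_s$, then $\{D^i\varphi\Ra D^i(\varphi\otimes\theta)\mid\theta\in\Theta\}$ is a cover.
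\end{enumerate}
\end{definition}

There are countably many covers. Clause (C3) provides the Henkin witnesses, and (C4) expresses that a dilation by a structuring element commutes with suprema. The Hilbert system is the following.

\begin{itemize}
\item {\bf Axioms:}
\begin{itemize}
\item {\em Tautologies:} the substitution instances of propositional formulas, with constants, which take value $1$ under every assignment in $L$;
\item {\em Duality:} $E^i\varphi\otimes D^i(\varphi\Ra\bar a)\Ra\bar a$, for $i\in I$;
\item {\em Homogeneity:} $D^i(\bar a\otimes\varphi)\Lra\bar a\otimes D^i\varphi$, for $i\in I_s$;
\item {\em Type:} the axioms of the properties in the type of $i$, for $i\in I_s$;
\item {\em Extensivity:} $\varphi\Ra D^i\varphi$, for $i\in I_t$;
\item {\em Instantiation:} $\varphi'\Ra D^i\varphi$, for $i\in I_q$ and $\varphi'\in Inst_i(\varphi)$.
\end{itemize}
\item {\bf Inference rules:}
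\begin{itemize}
\item {\em Modus Ponens:} from $\varphi$ and $\varphi\Ra\psi$, infer $\psi$;
\item {\em Necessity:} from $\varphi$, infer $E^i\varphi$, for $i\in I_q$;
\item {\em Monotonicity:} from $\varphi\Ra\psi$, infer $D^i\varphi\Ra D^i\psi$, for $i\in I_s$;
\item {\em Closure:} from $\kappa\vee(\varphi\Ra\bar b)$, infer $\kappa\vee(D^i\varphi\Ra\bar b)$, where $i\in I_t$ and $\kappa$ is $\bar0$ or a finite disjunction of formulas of the form $\bar a\Ra D^i\psi$;
\item {\em Cases:} from $\theta\Ra\psi$ for all $\theta$ in a cover, infer $\psi$;
\item {\em Limit} (only if $L=[0,1]$): from $\varphi\Ra\bar b$ for all $b>a$ in $Q$, infer $\varphi\Ra\bar a$.
\end{itemize}
\end{itemize}
We write $\Gamma\vdash\varphi$ when $\varphi$ belongs to the least set which contains $\Gamma$ and the axioms, and is closed under the rules.

\begin{proposition}[Soundness]\label{prop:sound}
If $\Gamma\vdash\varphi$, then $\Gamma\models\varphi$.
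\end{proposition}

\begin{proof}
Fix a model $M$. The axioms are true in $M$ by (\ref{eq:B})--(\ref{eq:inst}). Modus Ponens, Necessity, Monotonicity and Limit clearly preserve truth in $M$. For Closure, it follows from~(\ref{eq:top}) that the set of states where $D^i\psi$ has value less than $a$ is open. Hence $\{\eta\mid\kappa^M(\eta)<1\}$ is open. If $\varphi^M\le b$ on this set, the same holds for $(D^i\varphi)^M$.

For Cases, we show that for every cover $\Theta$, every state $\eta$ and every finite set of formulas $\Phi$,
\begin{equation}\label{eq:cover}
\sup\{\theta^M(\sigma\eta)\mid\theta\in\Theta,\ \sigma\mbox{ is a $\Phi$-shift}\}=1 .
\end{equation}
The proof is by induction on covers, and we may enlarge $\Phi$. For (C1), take $\sigma=id$ and apply Lemma~\ref{lem:scale}(2) to $\{a\in Q\mid a\le\varphi^M(\eta)\}$. For (C2), one member has value $1$ at $\eta$, by~(\ref{eq:dual}). For (C3), put $D^i\varphi$ in $\Phi$ and apply Lemma~\ref{lem:scale}(2) to~(\ref{eq:inst}). For (C4), put $\varphi$ and $D^i\varphi$ in $\Phi$. For every state $\eta'$, every $\theta\in\Theta$ and every $\Phi$-shift $\sigma$, we have
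$$B^i(\eta,\eta')\otimes\varphi^M(\eta')\otimes\theta^M(\sigma\eta')\le(D^i(\varphi\otimes\theta))^M(\sigma\eta)\le(D^i\varphi)^M(\sigma\eta)=(D^i\varphi)^M(\eta).$$
By the induction hypothesis at each $\eta'$, the supremum of the second term over $\theta$ and $\sigma$ is $(D^i\varphi)^M(\eta)$. Lemma~\ref{lem:scale}(2) then gives~(\ref{eq:cover}).

Now suppose that $M\models\theta\Ra\psi$ for all $\theta\in\Theta$. For every $\{\psi\}$-shift $\sigma$, we have $\psi^M(\eta)=\psi^M(\sigma\eta)\ge\theta^M(\sigma\eta)$. So $\psi^M(\eta)=1$ by~(\ref{eq:cover}).
\end{proof}

\subsection{A representation theorem}

Fix $\Gamma\subseteq Sen(\Sigma)$, and write $\varphi\preceq\psi$ for $\Gamma\vdash\varphi\Ra\psi$. By Tautologies and Modus Ponens, $\preceq$ is a preorder which obeys the laws of residuated lattices, and constants can be computed as in $Q$.

\begin{definition}[Point, measure]
A {\bf point} is a mapping $g:Sen(\Sigma)\to L$ which commutes with $\wedge,\vee,\otimes,\Ra$ and the constants, gives value $1$ to the formulas derivable from $\Gamma$, and satisfies $\sup_{\theta\in\Theta}g(\theta)=1$ for every cover $\Theta$.

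A {\bf measure} is a mapping $\mu:Sen(\Sigma)\to L$ such that:
\begin{enumerate}
\item[(M1)] $\varphi\preceq\psi$ implies $\mu(\varphi)\le\mu(\psi)$;
\item[(M2)] $\mu(\bar a\otimes\varphi)=a\otimes\mu(\varphi)$ for $a\in Q$;
\item[(M3)] $\mu(\varphi)=\sup_{\theta\in\Theta}\mu(\varphi\otimes\theta)$ for every cover $\Theta$.
\end{enumerate}
The {\bf weight} of a point $g$ is $b_\mu(g)=\inf_\psi\,(g(\psi)\to\mu(\psi))$. A formula $\chi$ is {\bf neutral} for $\mu$ if $\mu(\psi\otimes\chi)=\mu(\psi)$ for all $\psi$.
\end{definition}

Points take the place of maximally consistent sets. The next result says that every measure is a dilation by a structuring element on the set of points. It is an analogue of the representation of idempotent measures by densities~\cite{Aki99}. Its proof meets countably many requirements one after the other, as in the Rasiowa--Sikorski lemma~\cite{RS50}, by successive small perturbations, as in the variational principles of~\cite{Eke74,BP87}.

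\begin{theorem}[Representation]\label{representation}
For every measure $\mu$ and every formula $\varphi$,
$$\mu(\varphi)=\sup\{b_\mu(g)\otimes g(\varphi)\mid g\mbox{ is a point}\}.$$
The equality still holds if $g$ is required to give value $1$ to all the formulas which are neutral for $\mu$.
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from the definition of weights. Let $0\le q<\mu(\varphi)$. We build a point $g$, equal to $1$ on neutral formulas, such that $b_\mu(g)\otimes g(\varphi)>q$.

If $L=[0,1]$, choose $c_n\in Q\setminus\{1\}$ increasing to $1$. If $L$ is finite, let every $c_n$ be the predecessor of $1$. In both cases, a sequence of $L$ such that $x_n>c_n$ for large $n$ satisfies $x_n\cv1$. Enumerate the formulas as $\psi_0,\psi_1,\ldots$ and the covers as $\Theta_0,\Theta_1,\ldots$

\smallskip\noindent{\em Step 1: perturbations.}
We define formulas $\varphi_n$ and real numbers $q_n$, and we write $m_n=\mu(\varphi_n)$. Start with $\varphi_0=\varphi$ and $q_{-1}=q$. Suppose that $m_n>q_{n-1}\ge0$. Since $L$ is attenuating, we can choose $q_n$ such that
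$$\max(q_{n-1},\,m_n\otimes c_n)<q_n<m_n.$$
By finitely many applications of (M3), there is a formula $\theta_n$ such that $\mu(\varphi_n\otimes\theta_n)>q_n$, and which is a product by $\otimes$ of the following factors: for each $j\le n$, one member of $\Theta_j$ and one formula $\psi_j\Lra\ov{g_n(\psi_j)}$ with $g_n(\psi_j)\in Q$. Put $\varphi_{n+1}=\varphi_n\otimes\theta_n$. For each formula $\psi$, the value $g_n(\psi)$ is thus defined for all large $n$.

Let $m=\inf_nm_n$. As $(q_n)$ increases and $(m_n)$ does not, we have $m\ge q_n$ for all $n$. Therefore
\begin{equation}\label{eq:m}
m>q,\qquad\mbox{and}\qquad m>m_n\otimes c_n\ \mbox{ for all }n.
\end{equation}
We deduce the following property:
\begin{equation}\label{eq:key}
\mbox{if $n<n'$ and $\theta_n\otimes\theta_{n'}\preceq\bar a$, then $a>c_n$.}
\end{equation}
Indeed, in this case $\varphi_{n'+1}\preceq\varphi_n\otimes\bar a$, so that $m\le m_n\otimes a$ by (M1) and (M2).

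\smallskip\noindent{\em Step 2: the limit.}
By~(\ref{eq:sim}) and~(\ref{eq:key}), we have $g_n(\psi)\lra g_{n'}(\psi)>c_n$ whenever $n<n'$ and $g_n(\psi)$ is defined. Let $g(\psi)=\liminf_ng_n(\psi)$. If $L$ is finite, the sequence is constant. In general, all the $g_{n'}(\psi)$ with $n'>n$ lie in the closed interval from $c_n\otimes g_n(\psi)$ to $c_n\to g_n(\psi)$. So does $g(\psi)$, which means that $g_n(\psi)\lra g(\psi)\ge c_n$. In both cases, $g_n(\psi)\cv g(\psi)$.

\smallskip\noindent{\em Step 3: $g$ is a point.}
Let $*$ be one of the four connectives. For large $n$, consider the factors of $\theta_n$ which concern $\psi$ and $\psi*\chi$, and the factor of $\theta_{n+1}$ which concerns $\chi$. By~(\ref{eq:sim}) and~(\ref{eq:key}),
$$\big(g_n(\psi)*g_{n+1}(\chi)\big)\lra g_n(\psi*\chi)>c_n.$$
Lemma~\ref{lem:scale}(1) gives $g(\psi*\chi)=g(\psi)*g(\chi)$. In the same way $a\lra g_n(\bar a)>c_n$, whence $g(\bar a)=a$.

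Let $\chi$ be neutral. For large $n$ we have $\theta_n\otimes\chi\preceq\ov{g_n(\chi)}$, and then
$$m\le\mu(\varphi_n\otimes\theta_n)=\mu(\varphi_n\otimes\theta_n\otimes\chi)\le m_n\otimes g_n(\chi).$$
By~(\ref{eq:m}), $g_n(\chi)>c_n$, so $g(\chi)=1$. This applies to the formulas derivable from $\Gamma$, which are neutral by (M1).

Let $j\le n$, and let $\theta$ be the member of $\Theta_j$ chosen in $\theta_n$. For large $n'$ we have $\theta_n\otimes\theta_{n'}\preceq\ov{g_{n'}(\theta)}$, so $g_{n'}(\theta)>c_n$. Hence $g(\theta)\ge c_n$, and $g(\theta)=1$ if $L$ is finite. As $n$ is arbitrary, the supremum of $g$ on $\Theta_j$ is $1$.

\smallskip\noindent{\em Step 4: the weight.}
Write $b_\psi=g(\psi)\to\mu(\psi)$, so that $b_\mu(g)=\inf_\psi b_\psi$. Fix $\psi$ and $k$. For large $n$, we have
$$\varphi_{n+2}\preceq\varphi_k\otimes\theta_n\otimes\theta_{n+1}\preceq\ov{g_n(\varphi_k)}\otimes\theta_{n+1}
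\qquad\mbox{and}\qquad\ov{g_{n+1}(\psi)}\otimes\theta_{n+1}\preceq\psi .$$
By (M1) and (M2),
$$m\le g_n(\varphi_k)\otimes\mu(\theta_{n+1})\le g_n(\varphi_k)\otimes\big(g_{n+1}(\psi)\to\mu(\psi)\big).$$
Passing to the limit by Lemma~\ref{lem:scale}(1), we obtain
\begin{equation}\label{eq:weight}
m\le g(\varphi_k)\otimes b_\psi\qquad\mbox{for all $\psi$ and $k$.}
\end{equation}
If $L$ is finite, $b_\mu(g)$ is one of the $b_\psi$, and the case $k=0$ ends the proof. If $L=[0,1]$, a further argument is needed because $\otimes$ may not commute with infima. By~(\ref{eq:m}) and~(\ref{eq:weight}),
$$g(\varphi_k)\otimes b_{\varphi_k}\otimes c_k\le m_k\otimes c_k<m\le g(\varphi_k)\otimes b_\psi .$$
As $L$ is a chain, $b_{\varphi_k}\otimes c_k<b_\psi$. This holds for all $\psi$, so $b_{\varphi_k}\otimes c_k\le b_\mu(g)$. Using~(\ref{eq:weight}) again,
$$b_\mu(g)\otimes g(\varphi)\ge c_k\otimes b_{\varphi_k}\otimes g(\varphi_0)\ge c_k\otimes m.$$
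The supremum over $k$ gives $b_\mu(g)\otimes g(\varphi)\ge m>q$.
\end{proof}

A first application is the counterpart of Lindenbaum's lemma.

\begin{proposition}\label{lindenbaum}
If $g(\varphi)=1$ for every point $g$, then $\Gamma\vdash\varphi$.
\end{proposition}

\begin{proof}
Let $\mu(\psi)=\inf\{b\in Q\mid\psi\preceq\bar b\}$. By Limit, or by finiteness of $L$, we have $\mu(\psi)\le b$ if and only if $\psi\preceq\bar b$, for $b\in Q$. Let us check that $\mu$ is a measure. (M1) is clear. For $a,b\in Q$,
$$\mu(\bar a\otimes\psi)\le b\iff\psi\preceq\ov{a\to b}\iff a\otimes\mu(\psi)\le b,$$
which gives (M2). If $\mu(\psi\otimes\theta)\le b$ for all $\theta$ in a cover, then $\theta\preceq(\psi\Ra\bar b)$ for all these $\theta$, and $\psi\preceq\bar b$ by Cases. This gives (M3).

By Theorem~\ref{representation} and the hypothesis, $\mu(\varphi\Lra\bar a)\le a$, i.e. $(\varphi\Lra\bar a)\preceq\bar a$, for every $a\in Q$. For $a\le b$, it follows that
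$$(\varphi\Lra\bar a)\otimes(\varphi\Lra\bar b)\preceq\bar b\otimes(\bar b\Ra\varphi)\preceq\varphi .$$
By commutativity, $\Gamma\vdash\theta\Ra(\theta'\Ra\varphi)$ for all $\theta,\theta'$ in the cover (C1) of $\varphi$. Applying Cases first to $\theta$ and then to $\theta'$, we get $\Gamma\vdash\varphi$.
\end{proof}

\subsection{Completeness}

\begin{proposition}\label{truth}
The set $W$ of all points carries a diagram such that $\varphi^W(h)=h(\varphi)$ for every formula $\varphi$ and every $h\in W$.
\end{proposition}

\begin{proof}
Let $\beta_h$ be the restriction of $h$ to basic formulas. We define the rest of the diagram, and check that the values $h(\varphi)$ obey each clause of the definition of $\varphi^W$. The result then follows by induction.

\smallskip\noindent{\em Additional connectives.} Let $o$ be such a connective, and let $\varphi_0=o(\varphi_1,\ldots,\varphi_k)$. Suppose that the values $h(\varphi_j)$ form a tuple outside the graph of $o$, which is closed. Some neighborhood of this tuple misses the graph and is defined by finitely many conditions $x_j>a$ or $x_j<a$ with $a\in Q$. The disjunction of the corresponding formulas $\varphi_j\Ra\bar a$ and $\bar a\Ra\varphi_j$ is then a tautology instance with value less than $1$ under $h$. This is a contradiction.

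\smallskip\noindent{\em Erosions.} Let $e=\inf_{b\in Q}h(D^i(\varphi\Ra\bar b)\Ra\bar b)$. By Duality, $h(E^i\varphi)\le e$. Suppose that the inequality is strict, and choose $a$ by~(\ref{eq:sep}) with $h(E^i\varphi)<a$ and $a^-<e$. On the corresponding cover (C2), $h$ is bounded by $(a\to h(E^i\varphi))\vee(e\to a^-)<1$, a contradiction. So~(\ref{eq:dual}) holds.

\smallskip\noindent{\em Quantifiers.} By (C3), with $\varphi'$ ranging over $Inst_i(\varphi)$,
$$h(D^i\varphi)=h(D^i\varphi)\otimes\sup_{\varphi'}h(D^i\varphi\Ra\varphi')\le\sup_{\varphi'}h(\varphi').$$
Instantiation gives the other inequality.

\smallskip\noindent{\em Modalities.} Let $i\in I_s$; we omit this index. The mapping $\mu_h:\varphi\mapsto h(D\varphi)$ is a measure: (M1) comes from Monotonicity, (M2) from Homogeneity, and (M3) from (C4) by the computation just made for quantifiers. Put $b(h,g)=b_{\mu_h}(g)$. Theorem~\ref{representation} gives the first equality below. The second one follows from it, from the case of erosions and from Lemma~\ref{lem:dual}:
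\begin{equation}\label{eq:can}
h(D\varphi)=\sup_{g\in W}\big(b(h,g)\otimes g(\varphi)\big),\qquad h(E\varphi)=\inf_{g\in W}\big(b(h,g)\to g(\varphi)\big).
\end{equation}
Each of the first four axioms of Type gives the corresponding property of $b$. Seriality follows from~(\ref{eq:can}) with $\varphi=\bar1$, and reflexivity from $h(\psi)\le h(D\psi)$. Transitivity and symmetry follow respectively from the inequalities, valid for all $\psi$,
\begin{gather*}
b(h,g)\otimes b(g,g')\otimes g'(\psi)\le b(h,g)\otimes g(D\psi)\le h(DD\psi)\le h(D\psi),\\
b(h,g)\otimes h(\psi)\le b(h,g)\otimes h(ED\psi)\le g(D\psi).
\end{gather*}
If crispness is not in the type, we take $b$ as structuring element.

Otherwise, we take $B(h,g)=1$ if $b(h,g)=1$, and $B(h,g)=0$ if not. Suppose that $h(D\psi)\le a$ with $a\in Q$. By~(\ref{eq:can}), $h(E(\psi\Ra\bar a))=1$. By the axiom of crispness and (M1), $\psi\Ra\bar a$ is then neutral for $\mu_h$. Hence a point $g$ which gives value $1$ to the neutral formulas satisfies $g(\psi)\le h(D\psi)$ for all $\psi$, i.e. $b(h,g)=1$. By the last sentence of Theorem~\ref{representation}, the first equality of~(\ref{eq:can}) holds with $B$ in place of $b$. Seriality is obtained as before, and the three other properties pass from $b$ to $B$.

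\smallskip\noindent{\em Topological operators.} Let $i\in I_t$, again omitted. We equip $W$ with the topology generated by the countably many sets $\{g\mid g(D\psi)<a\}$, $a\in Q$. The sets $O_\kappa=\{g\mid g(\kappa)<1\}$, with $\kappa$ as in the rule Closure, form a base. Let
$$d=\inf_{O_\kappa\ni h}\ \sup_{g\in O_\kappa}g(\varphi).$$
If $h(D\varphi)<a$, then by Extensivity $g(\varphi)\le a^-$ on the neighborhood $\{g\mid g(D\varphi)<a\}$ of $h$. So $d\le a^-$, and~(\ref{eq:sep}) yields $d\le h(D\varphi)$. Conversely, suppose that $h\in O_\kappa$ and that $a\in Q$ is an upper bound of $g(\varphi)$ on $O_\kappa$. Then $\kappa\vee(\varphi\Ra\bar a)$ has value $1$ at every point, and is derivable by Proposition~\ref{lindenbaum}. By Closure, and since $h(\kappa)<1$, we get $h(D\varphi)\le a$. Hence $h(D\varphi)\le d$.
\end{proof}

\begin{theorem}[Completeness]\label{completeness}
Let $L$ be an attenuating scale. Consider a stratified institution over $L$ and a signature $\Sigma$ which satisfy the framework (in particular, $Sen(\Sigma)$ is countable and has truth constants) and the assumption on term models. For every $\Gamma\subseteq Sen(\Sigma)$ and every $\varphi\in Sen(\Sigma)$,
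$$\Gamma\models\varphi\iff\Gamma\vdash\varphi .$$
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. Suppose that $\Gamma\nvdash\varphi$. By Proposition~\ref{lindenbaum}, there is a point $h$ with $h(\varphi)<1$. Apply the assumption to $h$ and to the diagram of Proposition~\ref{truth}. We obtain $M$ and $\eta$ such that $\varphi^M(\eta)<1$. For $\gamma\in\Gamma$ and $i_1,\ldots,i_k\in I_q$, the formula $E^{i_1}\cdots E^{i_k}\gamma$ is derivable by Necessity, so it has value $1$ at every point. Hence $M\models\gamma$ for all $\gamma\in\Gamma$, and $\Gamma\not\models\varphi$.
\end{proof}

With Proposition~\ref{prop:ex}, we obtain the following.

\begin{corollary}
Over every attenuating scale, and for countable signatures, the system is sound and complete for {\bf PL}, {\bf FOL}, {\bf TMPL}, {\bf MMPL}, and for {\bf MPL} and {\bf FOML} with modalities of any types.
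\end{corollary}

For $L=\{0,1\}$, this is a single Henkin proof for first-order logic, for $K$, $D$, $T$, $B$, $S4$, $S5$, and for the topological and metric logics, as asked in~\cite{AB17}. For finite $L$, the systems of the corollary can be made finitary. Indeed, the only infinite covers are those built from (C3). In an application of Cases to such a cover, one may keep only the premise given by an instance $\varphi(x/y)$ with $y$ fresh, since the proof of soundness needs no other instance.

The theorem also applies to the graded formulas $(\varphi,l)$ of~\cite{AB17}, which hold in $M$ when $l\le\varphi^M$ everywhere. Such a formula has the same models as $\{\bar a\Ra\varphi\mid a\in Q,\ a\le l\}$. In particular, the degree of truth equals the degree of provability in the sense of Pavelka~\cite{Pav79}:
$$\inf\{\varphi^M(\eta)\mid M\models\Gamma,\ \eta\in\sem M\}=\sup\{a\in Q\mid\Gamma\vdash\bar a\Ra\varphi\}.$$

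\medskip
Other institution-independent completeness theorems concern two-valued first-order~\cite{GP10} and hybrid logics~\cite{Gai20}. Generic many-valued results have been obtained in coalgebraic logic for finite semi-primal algebras~\cite{KPT23}. Over $[0,1]$, infinitary systems are known for the first-order \L ukasiewicz and product logics~\cite{Hay63,Mon07}, and for the propositional logic of any left-continuous t-norm with constants and the projection $\Delta$~\cite{VBEG17}. Rules such as Limit are standard in Pavelka-style logics~\cite{Haj98,Cin16}. The closest modal results are~\cite{HT13} for the \L ukasiewicz algebra and~\cite{VEG17} for the Goguen algebra with constants and $\Delta$, both with crisp relations. Some of these works do without constants, which we do not. We have borrowed the use of valuations as worlds and the form of the canonical weights from~\cite{Fit92,BEGR11,CR15}, and the propagation of infinitary rules under modalities from~\cite{Gol93}. To our knowledge, strong completeness for fuzzy structuring elements and for the operators~(\ref{eq:top}) is new already for the Goguen algebra.

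\section{Necessity of attenuation}
\label{sec:nec}

We now show that no other choice of rules would extend Theorem~\ref{completeness} to further t-norms. Some restriction on rules is needed, since otherwise the whole relation $\models$ could be taken as a calculus.

\begin{definition}[Finitely supported calculus]
A {\bf calculus} for {\bf MPL} is any set of inferences $(\Psi,\psi)$, where $\Psi$ is a set of formulas and $\psi$ is a formula. It derives from $\Gamma$ the formulas of the least set which contains $\Gamma$ and is closed under these inferences. It is {\bf sound} if $\Psi\models\psi$ for each inference. It is {\bf finitely supported} if, for each inference, only finitely many propositional variables occur in $\Psi\cup\{\psi\}$.
\end{definition}

This includes every system of rule schemes with finitely many schematic letters each, regardless of the number of schemes and of premises. In particular, it includes the system of Section~\ref{sec:system} for {\bf MPL}.

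Let ${\bf K}(L)$ denote {\bf MPL} with one modality of empty type, a countably infinite set of propositional variables, the constants of $Q$, and no additional connective. The idea is that a link of weight $r=r\otimes c$ hides the difference between the weights $c$ and $1$ of the links which follow it.

\begin{proposition}\label{negative}
Let $L=[0,1]$ be a scale which is not attenuating. There are $\Gamma$ and $\varphi$ in ${\bf K}(L)$ such that $\Gamma\models\varphi$, but no sound and finitely supported calculus derives $\varphi$ from $\Gamma$.
\end{proposition}

\begin{proof}
Take $r>0$ and $c<1$ with $r\otimes c=r$. Increasing $c$, we may assume that $c\in Q$. The set $F=\{x\mid r\otimes x=r\}$ is upward closed, closed under $\otimes$, and contains $c$. Let $u=\inf F$, so that $r\le u\le c$. We use the propositional variables $o,y,z,p_0,p_1,\ldots$

\smallskip\noindent{\em Step 1: tests.} We define $a_n\in Q$ and propositional formulas $\tau_m(y,z)$ such that:
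\begin{enumerate}
\item[(a)] for every $x\in[0,1]$, there is $m$ with $\tau_m(u,x)=1$;
\item[(b)] $\tau_m(u,a_{n+1})<c$ whenever $m\le n$.
\end{enumerate}
If $u\notin F$, then $F=(u,1]$. Choose $(a_n)$ decreasing to $u$ with $u<a_{n+1}<a_n\otimes c$, and let $\tau_m=(z\Ra y)\vee(\ov{a_m}\Ra z)$. Then (a) is clear, and (b) holds because $a_{n+1}\otimes c>u$ and $a_m\otimes c>a_{n+1}$.

If $u\in F$, then $u\otimes c=u$. By left-continuity, we can choose $(a_n)$ increasing to $u$ with $a_n<u$ and $a_n<a_{n+1}\otimes c$. Let $\tau_m=(y\Ra z)\vee(z\Ra\ov{a_m})$. Again (a) is clear, and (b) holds because $u\otimes c>a_{n+1}$ and $a_{n+1}\otimes c>a_m$.

\smallskip\noindent{\em Step 2: the consequence.} Let $\Gamma$ consist of the following formulas, for $a\in Q$ and $m\in\mathbb N$:
\begin{gather*}
\bar a\Ra y\ \ (a\le u),\qquad y\Ra\bar a\ \ (a\ge u),\qquad o\vee\neg o,\qquad p_m\vee\neg p_m,\\
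o\Ra Ep_m,\qquad p_0\Ra D\bar1,\qquad p_m\Ra(D\tau_m\Ra\bar c).
\end{gather*}
Let $\varphi$ be $o\Ra\neg D\bar1$. In a model of $\Gamma$, the variable $y$ has value $u$ everywhere, and $o$ and the $p_m$ have values in $\{0,1\}$. Suppose that $\varphi$ has value less than $1$ at a state $w$. Then $o$ has value $1$ at $w$, and $B(w,s)>0$ for some $s$. At $s$, every $p_m$ has a positive value, hence value $1$. Since $D\bar1$ has value $1$ at $s$, there is $t$ with $B(s,t)>c$. By (a), some $\tau_m$ has value $1$ at $t$. So $D\tau_m$ has a value greater than $c$ at $s$, which contradicts the last formula of $\Gamma$. Therefore $\Gamma\models\varphi$.

\smallskip\noindent{\em Step 3: a sequence of models.} For $N\in\mathbb N$, let $M_N$ have states $w$, $s_n$ and $t_n$ ($n\in\mathbb N$). We set
$$B(w,s_N)=r,\qquad B(s_n,t_n)=1,\qquad B(s_n,t_k)=c\ \ (k\ne n),$$
and all other weights are $0$. The variable $y$ has value $u$ everywhere, $z$ has value $a_{n+1}$ at $t_n$, $o$ has value $1$ at $w$, and $p_m$ has value $1$ at the $s_n$ with $n\ge m$. All other values of variables are $0$. The values of formulas at $s_n$ and $t_n$ do not depend on $N$, and we denote them $\psi(s_n)$ and $\psi(t_n)$.

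By (b), $M_N$ satisfies all the formulas of $\Gamma$, except $o\Ra Ep_m$ for $m>N$. It does not satisfy $\varphi$, since $r>0$. Hence the set
$$T=\{\psi\mid M_N\models\psi\mbox{ for all large }N\}$$
contains $\Gamma$ and does not contain $\varphi$.

\smallskip\noindent{\em Step 4: $T$ is closed under inferences.} Fix $N$ and $n,n'\ge N$, and consider the formulas $\psi$ in which no $p_m$ with $m>N$ occurs. We claim that
$\psi(s_n)\lra\psi(s_{n'})\in F$.
For variables and constants, the two values are equal. Connectives preserve the claim by~(\ref{eq:sim}). For $\psi=D\chi$ or $\psi=E\chi$, we have $c\otimes B(s_n,t_k)\le B(s_{n'},t_k)$ for all $k$, and the same with $n$ and $n'$ exchanged. By~(\ref{eq:B}), this gives $\psi(s_n)\lra\psi(s_{n'})\ge c$, and the claim is proved.

Now, if $f=x\lra x'$ belongs to $F$, then
$$r\otimes x=r\otimes f\otimes x\le r\otimes x'\qquad\mbox{and}\qquad r\otimes(r\to x)=f\otimes r\otimes(r\to x)\le x'.$$
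By symmetry, $r\otimes x=r\otimes x'$ and $r\to x=r\to x'$. So each of $D\psi$ and $E\psi$ has the same value at $w$ in $M_n$ and in $M_{n'}$. It follows that each formula considered has the same values in all the models $M_n$, $n\ge N$.

Let $(\Psi,\psi)$ be a sound inference with finitely many variables, such that $\Psi\subseteq T$. Choose $N$ such that no $p_m$ with $m>N$ occurs in it. By the above, every $M_n$ with $n\ge N$ satisfies all the formulas of $\Psi$, and hence $\psi$. So $\psi\in T$. Every formula derivable from $\Gamma$ therefore belongs to $T$, while $\varphi$ does not.
\end{proof}

\begin{theorem}[Characterization]\label{characterization}
Let $L$ be the interval $[0,1]$ with a left-continuous t-norm. The following are equivalent:
\begin{enumerate}
\item $x\otimes c<x$ for all $x>0$ and $c<1$;
\item the system of Section~\ref{sec:system} is sound and complete in every stratified institution over $L$ which satisfies the framework and the assumption on term models;
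\item ${\bf K}(L)$ has a sound and finitely supported calculus which derives $\varphi$ from $\Gamma$ whenever $\Gamma\models\varphi$.
\end{enumerate}
A continuous t-norm satisfies these conditions if and only if it is isomorphic to the \L ukasiewicz or to the Goguen t-norm.
\end{theorem}

\begin{proof}
The first condition implies the second one by Theorem~\ref{completeness}. The second one implies the third one by Proposition~\ref{prop:ex}, since our system for ${\bf K}(L)$ is finitely supported. The third one implies the first one by Proposition~\ref{negative}. The last sentence follows from Example~\ref{ex:scales}.
\end{proof}

The proof of Proposition~\ref{negative} uses truth constants and an infinite set of assumptions. It is therefore compatible with the results of~\cite{CR15} on the G\"odel t-norm without constants.

\begin{remark}\rm
Two other features of Theorem~\ref{completeness} cannot be avoided. Infinitary rules are needed when $L=[0,1]$, because $p$ is a consequence of $\{\bar a\Ra p\mid a\in Q,\ a<1\}$ and of none of its finite subsets. Countability is needed for the Goguen algebra. Indeed, if $\frac12\in Q$, the set $\{(p_\alpha\Lra p_\beta)\Ra\ov{1/2}\mid\alpha<\beta<\omega_1\}$ has no model in {\bf PL}, since the variables must take distinct values, at most one in each interval $(2^{-n-1},2^{-n}]$. But each countable subset has a model, with values $2^{-n}$. So no sound system whose rules have countably many premises derives $\bar0$ from this set.
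\end{remark}

\section{Conclusion}

We have given one completeness proof for quantifiers, topological operators and modalities based on fuzzy structuring elements, in countable languages with truth constants and in institutions which contain their term models. It needs neither extensive dilations nor invariant conclusions, and it includes the two-valued case. Among left-continuous t-norms, its range is exactly the class of attenuating ones.

Some questions remain. Our negative result leaves open what happens for the other t-norms when structuring elements are crisp, or when a connective such as $\Delta$ is added. The representation theorem uses the linear order of truth values, and we do not know which condition should replace attenuation for general complete residuated lattices.

\end{document}
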